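# A Smaller Normal Cone and an Exact Multiplier Criterion in Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

We sharpen both the conclusion and the hypotheses of Mordukhovich's multiplier rule for generalized order optimality in problems with locally closed data. The first result concerns weakly compactly generated Asplund spaces, which include all reflexive spaces. It uses a joint normal compactness condition implied by either of his two assumptions. We show that the nonzero multiplier can be chosen either *linear*, so that it survives all higher-order perturbations of the data, or *reversible*, so that its negative lies in the weak\* closed convex hull of all multipliers. Consequently, the exact extremal principle holds in these spaces, under the usual normal compactness, for a subcone of the limiting normal cone that can be strictly smaller already in the plane. The second result holds in all Asplund spaces and requires no normal compactness: a primal separation property is necessary and sufficient for the multiplier rule. It yields strictly positive multipliers at Borwein proper minimizers of nonconvex problems ordered by any separable closed convex cone.

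*Keywords:* Multiobjective optimization; Generalized order optimality; Extremal principle; Linear normal cone; Normal compactness; Calmness; Proper efficiency; Asplund spaces

*Mathematics Subject Classification:* Primary: 49J52, 49J53; Secondary: 90C29

## 1 Introduction

The extremal principle leads to multiplier rules in vector optimization without scalarization and without convexity of the ordering set. A basic result of this kind is the following theorem of Mordukhovich [15, Theorem 4.2], whose terms are recalled in Sections 2 and 3.

**Theorem A.** *Let $X,Y$ be Asplund spaces, and let $\bar x$ be locally $(f,\Theta)$-optimal subject to $x\in\Omega$. Suppose that $\Omega$ and $\Theta$ are locally closed and that $f\colon X\to Y$ is continuous around $\bar x$ relative to $\Omega$. If $\Theta$ is sequentially normally compact (SNC) at $0$, or if the graph of the restriction $f_\Omega$ is partially SNC at $(\bar x,f(\bar x))$ with respect to $Y$, then there is $y^*$ with*
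$$0\ne y^*\in\Lambda:=N(0;\Theta)\cap\ker D^*f_\Omega(\bar x).\tag{1.1}$$

Related rules for set-valued costs were obtained by Zheng and Ng [21] and by Bao and Mordukhovich [1]. Cuong, Kruger and Thao [8, 9] derived approximate dual conditions from very weak stationarity properties. Mao and Ye [14] developed directional conditions in Asplund spaces. Normal compactness has also been avoided under other sufficient conditions. Bao and Tammer [2] treated convex ordering cones by nonlinear scalarization, and Clarke's calmness [6] was adapted to general preferences by Bellaassali and Jourani [3].

We address two questions about Theorem A. Are all limiting normals needed in its conclusion? Exactly when does (1.1) hold if normal compactness is absent?

Theorem 4.1 shows that fewer normals suffice. We introduce *linear normals*, which are detected at scales comparable with the distance to the reference point and therefore ignore higher-order oscillations. Suppose that $X$ and $Y$ are also weakly compactly generated (WCG), as all reflexive and all separable spaces are. Then, under the hypotheses of Theorem A, the multiplier in (1.1) can be chosen so that either both of its inclusions hold with linear normals, or $-y^*\in\operatorname{cl}^*\operatorname{co}\Lambda$. The second case cannot occur for a convex ordering set with nonempty interior. The proof rests on an alternative that holds in all Asplund spaces and contains Theorem A.

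The idea of normals at a linear scale is Treiman's [18, 20]. His paper [19], which combines linear and limiting constructions for Lipschitzian programs in finite dimensions, is the closest predecessor of Theorem 4.1. Here the spaces may be infinite-dimensional, the cost non-Lipschitzian, and the ordering set nonconvex. Ioffe's rule with Michel–Penot subdifferentials [12] also ignores higher-order terms, but it uses convexified objects and does not imply (1.1).

Theorem 5.1 answers the second question. In every Asplund space, (1.1) is equivalent to a primal separation property. This property is related to Kruger's approximate stationarity [13], which characterizes the approximate dual conditions rather than their limit. Unlike calmness, it is necessary as well as sufficient, and it identifies each individual multiplier.

Section 2 introduces the primal notions. Section 3 develops the normal cones and the separation results. Section 4 contains the refined conditions for generalized order optimality, and Section 5 treats problems without normal compactness.

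All spaces are real Banach spaces, and products carry the sum norm. We write $\mathbb B$ for the closed unit ball, $d(z;S)$ and $d(A;S)$ for distances, and $\operatorname{cl}^*$ for weak\* closure. A polytope is the convex hull of a nonempty finite set. The notation $t_k\downarrow0$ means that $t_k>0$ and $t_k\to0$.

## 2 Optimality, Calmness, and Asymptotic Separation

Let $f\colon X\to Y$, $\bar x\in\Omega\subset X$, and $0\in\Theta\subset Y$. We use the solution concept of [15].

**Definition 2.1 (generalized order optimality).** *The point $\bar x$ is* LOCALLY $(f,\Theta)$-OPTIMAL *subject to $x\in\Omega$ if, for some neighborhood $U$ of $\bar x$ and some sequence $y_k\to0$,*
$$f(x)-f(\bar x)\notin\Theta-y_k\quad\text{for all }x\in\Omega\cap U\text{ and all }k.$$

After a translation we may suppose that $\bar x=0$ and $f(\bar x)=0$. Put
$$G:=\{(x,f(x))\mid x\in\Omega\},\qquad S:=G\times\Theta\subset W:=X\times Y\times Y,\qquad \Phi(x,y,\theta):=\theta-y.$$
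The operator $\Phi\colon W\to Y$ is surjective, $\|\Phi\|\le1$, and $\Phi^*y^*=(0,-y^*,y^*)$.

Our **standing assumption** is that $G$ and $\Theta$ are locally closed around the origin. It holds in Theorem A. Since the arguments are local, we replace $S$ by its closure when convenient.

For $\rho>0$ consider the set of attainable translations $E_\rho:=\Phi(S\cap\rho\mathbb B)$. Optimality implies that, for some $\rho>0$,
$$y_k\notin E_\rho\quad\text{for all }k.\tag{2.1}$$
Considering separately the points of $S$ inside and outside $\rho\mathbb B$, we also get
$$d(z;S)\ge\min\{d(\Phi z;E_\rho),\ \rho-\|z\|\}\quad\text{for all }z\in W.\tag{2.2}$$

The next notion is a directional version of calmness [6].

**Definition 2.2 (calmness along a convex set).** *Let $P\subset Y$ be nonempty and convex. The point $\bar x$ is* CALM ALONG $P$ *if there are $\rho,\delta>0$ such that*
$$\liminf_{t\downarrow0}\frac{d(tp;E_\rho)}{t}\ge\delta\quad\text{for all }p\in P.$$

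When $P=\{e\}$ we say "along $e$." By (2.2), calmness along $P$ implies
$$\liminf_{t\downarrow0}\frac{d(tw;S)}{t}\ge\delta\quad\text{for all }w\in\Phi^{-1}(P).\tag{2.3}$$

We now allow the base point to move.

**Definition 2.3 (asymptotic separation).** *A set $S\ni0$ is* ASYMPTOTICALLY SEPARATED *from a nonempty convex set $Q\subset W$ if there are $\delta>0$, points $z_k\to0$ in $S$, numbers $t_k\downarrow0$, and nonempty bounded convex sets $Q_k$ such that*
$$t_k\sup_{w\in Q_k}\|w\|\to0,\qquad d(w;Q_k)\to0\ \text{ for all }w\in Q,\qquad d(z_k+t_kQ_k;S)\ge\delta t_k.$$
*The point $\bar x$ is* SEPARATED ALONG *a nonempty convex set $P\subset Y$ if $G\times\Theta$ is asymptotically separated from $\Phi^{-1}(P)$.*

**Proposition 2.4 (calmness implies separation).** *If $\bar x$ is calm along a separable convex set $P$, then it is separated along $P$.*

**Proof.** Take increasing polytopes $P_k\subset P$ whose union is dense in $P$. Put
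$$R_k:=k+\max_{p\in P_k}\|p\|,\qquad Q_k:=\Phi^{-1}(P_k)\cap R_k\mathbb B.$$
The functions $p\mapsto d(tp;E_\rho)/t$ are $1$-Lipschitzian and $P_k$ is compact. Hence we can choose $t_k>0$ so small that
$$t_kR_k\le\min\{1/k,\rho/2\},\qquad \delta t_k\le\rho,\qquad d(t_kP_k;E_\rho)\ge\delta t_k/2.$$
Then $d(t_kQ_k;S)\ge\delta t_k/2$ by (2.2). Given $w\in\Phi^{-1}(P)$, choose $p_k\in P_k$ converging to $\Phi w$. The points $w+(0,0,p_k-\Phi w)$ converge to $w$ and eventually lie in $Q_k$. Thus Definition 2.3 holds with $z_k=0$. △

## 3 Normal Cones and Separation Tools

For a subset $S$ of a Banach space $W$, the *Fréchet normal cone* at $z\in S$ is
$$\widehat N(z;S):=\Big\{w^*\in W^*\ \Big|\ \limsup_{u\to z,\ u\in S}\frac{\langle w^*,u-z\rangle}{\|u-z\|}\le0\Big\}.$$
When $W$ is Asplund and $S$ is locally closed, the *limiting normal cone* $N(\bar z;S)$ consists of the weak\* limits of sequences $w_k^*\in\widehat N(z_k;S)$ with $z_k\to\bar z$ in $S$. The *coderivative* relation $x^*\in D^*f_\Omega(\bar x)(y^*)$ means that $(x^*,-y^*)\in N(0;G)$. Both cones respect Cartesian products, so
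$$\Lambda=\{y^*\in Y^*\mid\Phi^*y^*\in N(0;G\times\Theta)\}.\tag{3.1}$$

Besides Ekeland's variational principle, we use four known facts.

**(F1)** Let a continuous convex function $\varphi$ on an Asplund space attain a local minimum over a closed set $A$ at $a$. For every $\varepsilon>0$ there are $a_1$ and $a_2\in A$, both within $\varepsilon$ of $a$, with $0\in\partial\varphi(a_1)+\widehat N(a_2;A)+\varepsilon\mathbb B$ [16, Theorem 2.33].

**(F2)** Bounded sequences in the dual of an Asplund space have weak\* convergent subsequences [16].

**(F3)** Let $A_1\supset A_2\supset\cdots$ be bounded sets in the dual of a WCG space. Every point of $\bigcap_j\operatorname{cl}^*A_j$ is the weak\* limit of a sequence $w_j^*\in A_j$. This is due to Borwein and Fitzpatrick [5]; see also [16, Lemma 3.58].

**(F4)** Let $\varphi$ be Lipschitzian on a finite-dimensional space, let $K$ be a polytope, and let $r<\min_K\varphi-\varphi(0)$. At some point $\varphi$ has a Fréchet subgradient $\zeta$ with $\langle\zeta,w\rangle>r$ for all $w\in K$. This is the mean value inequality of Clarke and Ledyaev [7].

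The set $\Theta$ is *SNC* at $0$ if every weak\* null sequence of Fréchet normals to $\Theta$, taken at points tending to $0$, is norm null. The graph $G$ is *partially SNC with respect to $Y$* if the same holds for those of its normal sequences $(x_k^*,y_k^*)$ that satisfy $\|x_k^*\|\to0$. We need only a joint condition of a familiar type; compare [17].

**Definition 3.1 (joint normal compactness).** *The pair $(G,\Theta)$ is* JOINTLY SNC *if, with $S=G\times\Theta$,*
$$\Big[z_k\to0\text{ in }S,\quad v_k^*\xrightarrow{w^*}0,\quad d\big(\Phi^*v_k^*;\widehat N(z_k;S)\big)\to0\Big]\ \Longrightarrow\ \|v_k^*\|\to0.$$

Since $\Phi^*v^*=(0,-v^*,v^*)$, either compactness assumption of Theorem A implies this property. The converse fails for $X=\Omega=\ell^2$, $Y=\ell^2\times\ell^2\times\mathbb R$, $f(x)=(x,0,0)$, and $\Theta=\{0\}\times\ell^2\times\mathbb R_-$.

In the rest of this section $S$ is a general subset of a Banach space $W$. The first lemma is a geometric form of the argument in [7].

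**Lemma 3.2 (Fréchet normals positive on a convex set).** *Let $S$ be closed in an Asplund space $W$, let $z_0\in S$, and let $Q\subset R\mathbb B$ be nonempty and convex. Suppose that $d(z_0+tQ;S)\ge\delta t$ for some $t,\delta>0$. Then there are $z\in S$ and $w^*\in\widehat N(z;S)\cap\mathbb B$ with*
$$\|z-z_0\|\le2Rt\quad\text{and}\quad\inf_Qw^*\ge\delta/4.$$

**Proof.** Note that $\delta\le R$. We may assume that $Q$ is closed. Then $\Delta:=\{(\tau q,\tau)\mid q\in Q,\ 0\le\tau\le t\}$ is closed and convex. The function
$$F(z,w,\tau):=\|z_0+w-z\|-\delta\tau/2$$
is bounded below on $S\times\Delta$ and vanishes at $(z_0,0,0)$. Given $\varepsilon>0$, Ekeland's principle provides a point $\hat a=(\hat z,\hat w,\hat\tau)$ with $F(\hat a)\le0$ that minimizes $F+\varepsilon\|\cdot-\hat a\|$ on $S\times\Delta$. Since $F\ge\delta t/2$ when $\tau=t$, we have $\hat\tau<t$. Also $\|\hat z-z_0\|\le Rt+\delta t/2<2Rt$.

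Every subgradient of $F$ has the form $(-v^*,v^*,-\delta/2)$ with $\|v^*\|\le1$. By (F1) there are such a $v^*$, a point $z\in S$ with $\|z-z_0\|<2Rt$, and a point $(w,\tau)\in\Delta$ with $\tau<t$ for which
$$v^*\in\widehat N(z;S)+2\varepsilon\mathbb B,\qquad(-v^*,\delta/2)\in\widehat N((w,\tau);\Delta)+2\varepsilon\mathbb B.$$
For $q\in Q$ and small $s>0$, convexity gives $(w,\tau)+s(q,1)\in\Delta$. Hence $\langle v^*,q\rangle\ge\delta/2-2\varepsilon(R+1)$. Choose $u^*\in\widehat N(z;S)$ within $2\varepsilon$ of $v^*$. If $\varepsilon$ is small enough, $w^*:=u^*/(1+2\varepsilon)$ has the required properties. △

The next result describes the nonconvex cone $N(0;S)$ in primal terms. When $Q$ is a singleton, it amounts to the known polarity with the Clarke tangent cone [16, Theorem 3.57].

**Proposition 3.3 (primal description of limiting normals).** *Let $S\ni0$ be closed in an Asplund space $W$, and let $Q\subset W$ be nonempty and convex. The following are equivalent:*

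(a) *There is $w^*\in N(0;S)$ with $\inf_Qw^*>0$.*

(b) *$S$ is asymptotically separated from $Q$.*

*If $W$ is WCG, they are also equivalent to:*

(c) *There is $\delta>0$ such that every polytope $K\subset Q$ satisfies*
$$\limsup_{z\to0,\ z\in S,\ t\downarrow0}\frac{d(z+tK;S)}{t}\ge\delta.\tag{3.2}$$

**Proof.** (a)⇒(b). Let $w_k^*\in\widehat N(z_k;S)$ converge weak\* to $w^*$, where $z_k\to0$. This sequence is bounded, so after scaling $\|w_k^*\|\le1$. Put $3\delta:=\inf_Qw^*$ and
$$Q_k:=\{w\in k\mathbb B\mid\langle w_k^*,w\rangle\ge2\delta\}.$$
Each point of $Q$ eventually lies in $Q_k$. We keep only those $k$ for which $Q_k\ne\emptyset$, so that $k\ge2\delta$. Choose $t_k\in(0,k^{-2})$ so small that
$$\langle w_k^*,z-z_k\rangle\le\delta t_k\quad\text{whenever }z\in S\text{ and }\|z-z_k\|\le2kt_k.$$
Let $w\in Q_k$. For such $z$, applying $w_k^*$ gives $\|z_k+t_kw-z\|\ge\delta t_k$. For all other $z\in S$ this norm is at least $kt_k\ge\delta t_k$. This proves (b).

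(b)⇒(a). Lemma 3.2 gives $z_k'\to0$ in $S$ and $w_k^*\in\widehat N(z_k';S)\cap\mathbb B$ such that $\langle w_k^*,w\rangle\ge\delta/4-d(w;Q_k)$ for all $w\in W$. Pass to a weak\* convergent subsequence by (F2).

(b)⇒(c). The convex functions $d(\cdot;Q_k)$ tend to zero at the vertices of $K$, and hence uniformly on $K$.

(c)⇒(a). Let $A_j$ be the union of the sets $\widehat N(z;S)\cap\mathbb B$ over $z\in S$ with $\|z\|\le1/j$. For each $j$ and each polytope $K\subset Q$, Lemma 3.2 supplies $w_{K,j}^*\in A_j$ that is at least $\delta/8$ on $K$. Direct the pairs $(K,j)$ by increasing $K$ and $j$. A weak\* cluster point of this net lies in $\bigcap_j\operatorname{cl}^*A_j$ and is at least $\delta/8$ on $Q$. It belongs to $N(0;S)$ by (F3). △

We now define the smaller cone. The definition combines Treiman's linear scale [18] with Ioffe's device of testing distance functions on finite-dimensional subspaces [11].

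**Definition 3.4 (linear normals).** *Let $\bar z\in S\subset W$. Denote by $M(\bar z;S)$ the set of $w^*\in\mathbb B$ with the following property. For every finite-dimensional subspace $L\subset W$ and every $\varepsilon>0$, there are $t_k\downarrow0$ and $z_k\in S$ such that $\|z_k-\bar z\|=O(t_k)$ and*
$$d(z_k+t_kw;S)\ge t_k\big(\langle w^*,w\rangle-\varepsilon\big)\quad\text{for all }w\in L\cap\mathbb B\text{ and all }k.\tag{3.3}$$
*The* LINEAR NORMAL CONE *is $N_\ell(\bar z;S):=\bigcup_{\lambda>0}\lambda M(\bar z;S)$. The corresponding coderivative is denoted by $D_\ell^*$.*

The constant in $O(t_k)$ may depend on $L$ and $\varepsilon$.

Two sets $S,S'$ containing $\bar z$ are *first-order equivalent* at $\bar z$ if $d(z;S')=o(\|z-\bar z\|)$ as $z\to\bar z$ in $S$, and the same holds with $S$ and $S'$ interchanged. For instance, adding a term $o(\|x-\bar x\|)$ to $f$ produces a first-order equivalent graph.

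**Proposition 3.5 (properties of linear normals).**

(i) *Sets that are first-order equivalent at $\bar z$ have the same linear normal cone there.*

(ii) $N_\ell((\bar z_1,\bar z_2);S_1\times S_2)\subset N_\ell(\bar z_1;S_1)\times N_\ell(\bar z_2;S_2)$.

(iii) *If $W$ is a WCG Asplund space and $S$ is locally closed around $\bar z$, then $N_\ell(\bar z;S)\subset N(\bar z;S)$.*

**Proof.** Take the reference points to be the origins.

(i) For small $z$ choose $z'\in S'$ with $\|z-z'\|\le d(z;S')+\|z\|^2$. Then $\|z'\|\le3\|z\|$, and so $d(z;S)\le d(z;S')+o(\|z\|)$. Given $z_k,t_k$ as in (3.3), there are $z_k'\in S'$ with $\|z_k'-z_k\|=o(t_k)$. Uniformly in $w\in\mathbb B$ we then have
$$d(z_k'+t_kw;S')\ge d(z_k+t_kw;S)-o(t_k).$$
Thus $M(0;S)\subset M(0;S')$. The reverse inclusion follows by symmetry.

(ii) The distance to a product is the sum of the distances to its factors. Apply (3.3) on subspaces of the form $L\times\{0\}$ and $\{0\}\times L$.

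(iii) We may assume that $S$ is closed. Let $0\ne w^*\in M(0;S)$ and $Q:=\{w\mid\langle w^*,w\rangle=1\}$. For a polytope $K\subset Q\cap R\mathbb B$, use (3.3) with $L=\operatorname{span}K$ and $\varepsilon=1/(2R)$. It gives
$$d\big(z_k+(t_k/R)K;S\big)\ge t_k/(2R).$$
Hence (3.2) holds with $\delta=1/2$. By Proposition 3.3, some limiting normal has a positive infimum on the hyperplane $Q$. Such a functional is a positive multiple of $w^*$. △

When separation takes place at the reference point itself, it produces a linear normal.

**Lemma 3.6 (linear normals positive on a convex set).** *Let $0\in S\subset W$, let $Q\subset W$ be nonempty and convex, and let $\delta>0$. If $\liminf_{t\downarrow0}d(tw;S)/t\ge\delta$ for every $w\in Q$, then there is $w^*\in M(0;S)$ with $\inf_Qw^*\ge\delta$.*

**Proof.** Fix a triple $\alpha=(K,L,\eta)$, where $K\subset Q$ is a polytope, $L\supset K$ is a finite-dimensional subspace, and $\eta>0$. By the Arzelà–Ascoli theorem, there is a sequence $t_k\downarrow0$ along which $d(t_k\,\cdot\,;S)/t_k$ converges uniformly on bounded subsets of $L$. The limit $D$ is $1$-Lipschitzian, $D(0)=0$, and $D\ge\delta$ on $K$.

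By (F4), $D$ has a Fréchet subgradient $\zeta$ at some $p\in L$ with $\zeta>\delta-\eta$ on $K$. Since $\|\zeta\|\le1$, it extends to a functional $w_\alpha^*\in W^*$ of norm at most one. Choose $s>0$ such that
$$D(p+sw)-D(p)\ge s\big(\langle w_\alpha^*,w\rangle-\eta/2\big)\quad\text{for all }w\in L\cap\mathbb B.$$
Pick $z_k\in S$ with $\|z_k-t_kp\|\le d(t_kp;S)+t_k^2$. Then $\|z_k\|=O(st_k)$. For all large $k$ and all $w\in L\cap\mathbb B$,
$$d(z_k+st_kw;S)\ge d(t_k(p+sw);S)-d(t_kp;S)-t_k^2\ge st_k\big(\langle w_\alpha^*,w\rangle-\eta\big).\tag{3.4}$$

Direct the triples by increasing $K$ and $L$ and decreasing $\eta$. Let $w^*$ be a weak\* cluster point of the net $(w_\alpha^*)$. Then $\|w^*\|\le1$ and $w^*\ge\delta$ on $Q$.

Given a finite-dimensional subspace $L_0$ and $\varepsilon>0$, choose $\alpha$ with $L\supset L_0$, $\eta\le\varepsilon/2$, and $|w_\alpha^*-w^*|\le\varepsilon/2$ on $L_0\cap\mathbb B$. Then (3.4) gives (3.3) for $w^*$ on $L_0$, with the steps $st_k$. Hence $w^*\in M(0;S)$. △

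## 4 Refined Conditions for Generalized Order Optimality

We return to $S=G\times\Theta$. Call $y^*$ a *linear multiplier* if it belongs to
$$\Lambda_\ell:=N_\ell(0;\Theta)\cap\ker D_\ell^*f_\Omega(\bar x).$$
Call $y^*\in\Lambda$ *reversible* if $-y^*\in\operatorname{cl}^*\operatorname{co}\Lambda$.

Suppose that the spaces are WCG and Asplund. By Proposition 3.5, a nonzero linear multiplier then satisfies (1.1). The same $y^*$ satisfies (1.1) for every problem whose graph and ordering set are locally closed and first-order equivalent to $G$ and $\Theta$.

A functional bounded below on a nonempty set $\Phi^{-1}(P)$ vanishes on $\ker\Phi$. It therefore has the form $\Phi^*y^*$, and
$$\inf_{\Phi^{-1}(P)}\Phi^*y^*=\inf_Py^*.\tag{4.1}$$
Combining this with (2.3), Lemma 3.6, and Proposition 3.5(ii), we obtain
$$\bar x\text{ is calm along }P\quad\Longrightarrow\quad\inf_Py^*>0\ \text{ for some }y^*\in\Lambda_\ell.\tag{4.2}$$

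**Theorem 4.1 (refined necessary conditions for generalized order optimality).** *Let $X,Y$ be Asplund, and let $\bar x$ be locally $(f,\Theta)$-optimal subject to $x\in\Omega$. Suppose that $G$ and $\Theta$ are locally closed and jointly SNC.*

(i) *For every $e\in Y$ at least one of the following holds:*

* *$\bar x$ is calm along $e$, and $\langle y^*,e\rangle>0$ for some $y^*\in\Lambda_\ell$;*
* *$\langle y^*,e\rangle\le0$ for some $y^*\in\Lambda\setminus\{0\}$.*

(ii) *If $X$ and $Y$ are also WCG, then (1.1) holds with a multiplier that is linear or reversible.*

For $e=0$ the first case in (i) is impossible. Thus (i) contains Theorem A in all Asplund spaces.

**Proof.** For $j\in\mathbb N$ put
$$A_j:=\Big\{v^*\in Y^*\ \Big|\ \|v^*\|=1,\ \ d\big(\Phi^*v^*;\widehat N(z;S)\big)\le1/j\ \text{ for some }z\in S\cap j^{-1}\mathbb B\Big\}.$$
Let $A$ be the set of weak\* limits of sequences $v_j^*\in A_j$. By (3.1) and the joint SNC property,
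$$A\subset\Lambda\setminus\{0\}.\tag{4.3}$$
We claim that
$$\bar x\text{ is not calm along }e\quad\Longrightarrow\quad\langle y^*,e\rangle\le0\ \text{ for some }y^*\in A.\tag{4.4}$$
Together with (4.2) and (4.3), this proves (i).

**Step 1: an auxiliary minimization problem.** Suppose that $\bar x$ is not calm along $e$. Take $\rho$ from (2.1), and fix $0<\varepsilon<\min\{1/4,\rho/2\}$. Since $\liminf_{t\downarrow0}d(te;E_\varepsilon)/t=0$, there are $t\in(0,\varepsilon^2)$ and $z_0\in S\cap\varepsilon\mathbb B$ with $\|\Phi z_0-te\|<\varepsilon t$. Choose $k$ so large that $\|\Phi z_0-y_k-te\|\le\varepsilon t$. Define
$$\psi(z,\tau):=\|\Phi z-y_k-\tau e\|-\varepsilon\tau,\qquad\Sigma:=\{(z,\tau)\in(S\cap\rho\mathbb B)\times\mathbb R\mid\psi(z,\tau)\le0\}.$$
The set $\Sigma$ is closed and contains $(z_0,t)$. Clearly $\tau\ge0$ on $\Sigma$. In fact $\tau>0$ there, because $\tau=0$ would give $y_k\in E_\rho$.

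Apply Ekeland's principle to the function $(z,\tau)\mapsto\tau$ on $\Sigma$. It gives $(\hat z,\hat\tau)\in\Sigma$ with $\|\hat z-z_0\|\le t/\varepsilon<\varepsilon$ such that
$$\chi(z,\tau):=\tau-\hat\tau+\varepsilon\big(\|z-\hat z\|+|\tau-\hat\tau|\big)\ge0\quad\text{on }\Sigma.$$
The continuous convex function $\varphi:=\max\{\chi,\psi\}$ is therefore nonnegative on $(S\cap\rho\mathbb B)\times\mathbb R$ and vanishes at $(\hat z,\hat\tau)$. Since $\|\hat z\|<2\varepsilon<\rho$, this point is a local minimizer of $\varphi$ on $S\times\mathbb R$.

**Step 2: an approximate multiplier with a sign condition.** By (F1) there are points $(z_1,\tau_1)$ and $z_2\in S$, a subgradient $(a^*,a)\in\partial\varphi(z_1,\tau_1)$, and $w^*\in\widehat N(z_2;S)$ with
$$\|a^*+w^*\|\le\varepsilon,\qquad|a|\le\varepsilon.$$
These points can be taken arbitrarily close to $(\hat z,\hat\tau)$ and $\hat z$, respectively. Since $\hat\tau>0$, we may arrange that
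$$\|z_2\|<2\varepsilon,\qquad\varepsilon\tau_1+\chi(z_1,\tau_1)>0.\tag{4.5}$$

The maximum rule of convex analysis gives
$$(a^*,a)=(1-\lambda)(b^*,b)+\lambda\big(-\Phi^*v^*,\ \langle v^*,e\rangle-\varepsilon\big).$$
Here $\lambda\in[0,1]$, $\|b^*\|\le\varepsilon$, $b\ge1-\varepsilon$, and $-v^*$ is a subgradient of the norm at $\Phi z_1-y_k-\tau_1e$. Moreover, $\lambda>0$ only if $\psi(z_1,\tau_1)\ge\chi(z_1,\tau_1)$. It follows that
$$\|w^*-\lambda\Phi^*v^*\|\le2\varepsilon,\qquad1-\lambda+\lambda\langle v^*,e\rangle\le2\varepsilon.\tag{4.6}$$

Put $c:=2(1+\|e\|)$. Since $\|v^*\|\le1$ and $\varepsilon<1/4$, the second inequality in (4.6) yields $\lambda\ge1/c$. In particular $\psi\ge\chi$ at $(z_1,\tau_1)$. Then (4.5) shows that $\Phi z_1-y_k-\tau_1e\ne0$, so $\|v^*\|=1$. Dividing (4.6) by $\lambda$ gives
$$d\big(\Phi^*v^*;\widehat N(z_2;S)\big)\le2c\varepsilon,\qquad\langle v^*,e\rangle\le2c\varepsilon.$$
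As $\varepsilon$ is arbitrarily small, there are $v_j^*\in A_j$ with $\langle v_j^*,e\rangle\le1/j$. By (F2) a subsequence converges weak\*. Its limit lies in $A$ because the sets $A_j$ decrease. This proves (4.4).

**Step 3: proof of (ii).** If $\bar x$ is calm along some $e$, then (4.2) gives a nonzero linear multiplier. It lies in $\Lambda$ by Proposition 3.5(iii).

Suppose that $\bar x$ is calm along no $e$. By (F3), $A=\bigcap_j\operatorname{cl}^*A_j$, so $A$ is weak\* compact. Consider the polar cone
$$\Lambda^\circ:=\{e\in Y\mid\langle y^*,e\rangle\le0\text{ for all }y^*\in\Lambda\}.$$
Given $e_1,\dots,e_n\in\Lambda^\circ$, apply (4.4) with $e=-(e_1+\dots+e_n)$. We obtain $y^*\in A$ with $\sum_i\langle y^*,e_i\rangle\ge0$. Every term of this sum is nonpositive, so every term is zero.

By the finite intersection property, some $y^*\in A$ vanishes on all of $\Lambda^\circ$. It is a nonzero multiplier by (4.3). The bipolar theorem gives $-y^*\in\operatorname{cl}^*\operatorname{co}\Lambda$. △

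Reversibility can often be excluded by looking at the ordering set alone.

**Corollary 4.2 (existence of linear multipliers).** *Let the assumptions of Theorem 4.1(ii) hold.*

(i) *If $\operatorname{cl}^*\operatorname{co}N(0;\Theta)$ contains no line, then there is a nonzero linear multiplier.*

(ii) *If $\Theta$ is convex, then there is a nonzero multiplier that is linear or vanishes on $\Theta$.*

**Proof.** For a reversible $y^*$, both $y^*$ and $-y^*$ belong to $\operatorname{cl}^*\operatorname{co}N(0;\Theta)$. In (i) this forces $y^*=0$. In (ii) it forces $y^*$ to vanish on $\Theta$. △

A closed convex set with nonempty interior is SNC, and no nonzero functional vanishes on it. For such ordering sets, in WCG Asplund spaces, every optimal point of a problem with locally closed graph therefore has a nonzero linear multiplier.

The same proof sharpens the exact extremal principle. Define
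$$N^\sharp(\bar x;\Omega):=N_\ell(\bar x;\Omega)\cup\Big[N(\bar x;\Omega)\cap\big(-\operatorname{cl}^*\operatorname{co}N(\bar x;\Omega)\big)\Big].$$

**Corollary 4.3 (exact extremal principle with a smaller cone).** *Let $\Omega_1,\Omega_2$ be closed subsets of a WCG Asplund space $X$, one of them SNC at $\bar x\in\Omega_1\cap\Omega_2$. Suppose that $(\Omega_1-a_k)\cap\Omega_2\cap U=\emptyset$ for a neighborhood $U$ of $\bar x$ and a sequence $a_k\to0$. Then*
$$N^\sharp(\bar x;\Omega_1)\cap\big(-N^\sharp(\bar x;\Omega_2)\big)\ne\{0\}.$$

**Proof.** Take $W=X\times X$, $S=(\Omega_1-\bar x)\times(\Omega_2-\bar x)$, and $\Phi(u,v)=u-v$. This operator is surjective with $\|\Phi\|\le1$. Condition (2.1) holds with $y_k=a_k$, and so does the implication in Definition 3.1. The proof of Theorem 4.1 uses only these facts and the product structure of the closed set $S$.

We thus obtain a nonzero $x^*\in\Lambda=N(\bar x;\Omega_1)\cap(-N(\bar x;\Omega_2))$. Either $x^*$ and $-x^*$ are linear normals to $\Omega_1$ and $\Omega_2$, respectively, or $-x^*\in\operatorname{cl}^*\operatorname{co}\Lambda$. Both cases give the assertion. △

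In these spaces $N^\sharp\subset N$, and the inclusion can be strict. The hypograph of $x^2\sin(1/x)$, extended by zero at $x=0$, is first-order equivalent to a half-plane. At the origin its limiting normal cone is $\{(a,b)\mid|a|\le b\}$, whereas $N^\sharp=\{0\}\times\mathbb R_+$. This does not contradict the minimality properties of the limiting cone in [16, Section 2.5], which concern cones formed as outer limits. The cone $N^\sharp$ is not closed under such limits.

**Example 4.4 (the refinement is strict).** Let $X=\Omega=\mathbb R$, $\Theta=\mathbb R_-^2$, and
$$f(x)=\big(x^2\sin(1/x)-|x|,\ -|x|\big),\qquad f(0)=0.$$
The derivative of the first component vanishes at $1/((2k+1)\pi)$ and at $-1/(2k\pi)$. Hence (1.1) holds at the origin with $y^*=(1,0)$, even if limits are taken from only one side. The Michel–Penot subdifferential of that component at the origin is $[-1,1]$, so the rule of [12] also accepts this point.

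The graph of $f$ is first-order equivalent to that of $\tilde f(x)=(-|x|,-|x|)$. For $y^*\in\mathbb R_+^2$ we have $D^*\tilde f(0)(y^*)=\{\pm(y_1^*+y_2^*)\}$. Proposition 3.5 gives $\Lambda_\ell=\{0\}$. Thus Corollary 4.2 correctly rejects the origin.

Reversible multipliers cannot be omitted from Theorem 4.1(ii). Let $f$ be the identity on $\mathbb R^2$, $\Omega=\{x\mid|x_2|\ge x_1^2\}$, and $\Theta=\mathbb R_-\times\{0\}$. The origin is optimal with $y_k=(1/k,0)$. Here $G$ is first-order equivalent to the whole graph of the identity, so $\Lambda_\ell=\{0\}$. The multipliers $\pm(0,1)$ are reversible.

## 5 Multipliers without Normal Compactness

Without compactness, optimality alone does not imply (1.1); an example follows Corollary 5.2. The next theorem identifies the exact requirement. It assumes neither normal compactness nor optimality.

**Theorem 5.1 (necessary and sufficient condition for the multiplier rule).** *Let $X,Y$ be Asplund, let $G$ and $\Theta$ be locally closed, and let $P\subset Y$ be nonempty and convex. There is $y^*\in\Lambda$ with $\inf_Py^*>0$ if and only if $\bar x$ is separated along $P$. In particular:*

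(i) *Condition (1.1) holds for some $y^*$ if and only if $\bar x$ is separated along some $e\in Y$.*

(ii) *A given $y^*\ne0$ satisfies (1.1) if and only if $\bar x$ is separated along $\{p\mid\langle y^*,p\rangle=1\}$.*

*If $X$ and $Y$ are WCG, separation along $P$ holds exactly when there is $\delta>0$ for which (3.2) is true for all polytopes $K\subset\Phi^{-1}(P)$.*

**Proof.** Apply Proposition 3.3 to $Q=\Phi^{-1}(P)$, and use (3.1) and (4.1). This gives the first and last assertions. A functional is nonzero exactly when it is positive at some $e$, which gives (i). The functionals with positive infimum on the hyperplane in (ii) are the positive multiples of $y^*$. Since $\Lambda$ is a cone, (ii) follows. △

Thus every hypothesis that guarantees (1.1) in this setting implies separation along some direction. The following consequence is phrased in terms of the translations in Definition 2.1.

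**Corollary 5.2 (optimality with a margin).** *In the setting of Theorem 5.1, suppose that*
$$d(y_k;E_\rho)\ge\delta t_k\quad\text{for all }k,\tag{5.1}$$
*where $\rho,\delta>0$, $y_k\to0$, and $t_k\downarrow0$. Suppose also that there are $z_k\to0$ in $S$ such that the vectors $(y_k-\Phi z_k)/t_k$ lie in finitely many balls of radius $r<\delta$. Then (1.1) holds.*

**Proof.** Passing to a subsequence, assume that all these vectors lie in $e+r\mathbb B$. Then $d(\Phi z_k+t_ke;E_\rho)\ge(\delta-r)t_k$. Put $Q_k:=\Phi^{-1}(e)\cap t_k^{-1/2}\mathbb B$. For large $k$ this set is nonempty, and (2.2) gives
$$d(z_k+t_kQ_k;S)\ge(\delta-r)t_k.$$
Hence $\bar x$ is separated along $e$. △

Two cases with $t_k=\|y_k\|$ are worth recording.

1. If the directions $y_k/\|y_k\|$ have a convergent subsequence, take $z_k=0$ along that subsequence.
2. If $\Theta$ contains a cone with nonempty interior, the directions may be arbitrary. Choose $e$ with $t(\mathbb B-e)\subset\Theta$ for all $t>0$, and take $z_k=(0,0,y_k-t_ke)$.

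In the second case $\Theta$ need not be SNC. An example is the union of a half-space and an outward ray in an infinite-dimensional Hilbert space.

The inequality $r<\delta$ is sharp. Let $Y=\ell^2$ with unit vectors $e_k$, let $f\equiv0$ on $\Omega=X=\mathbb R$, and let
$$\Theta=\{\theta\mid|\theta_k|\le4^{-k}\text{ for all }k\}.$$
The origin is optimal with $y_k=2^{-k}e_k$. For $t_k=2^{-k}-4^{-k}$ and $z_k=(0,0,4^{-k}e_k)$, the other hypotheses of Corollary 5.2 hold with $r=\delta=1$. Nevertheless $N(0;\Theta)=\{0\}$, so (1.1) fails.

Finally, we turn to Pareto orders. Let $\Theta=-C$, where $C$ is a closed convex cone. For a neighborhood $U$ of $\bar x$ put
$$E:=f(\bar x)-f(\Omega\cap U)-C,\qquad D(e):=\liminf_{t\downarrow0}\frac{d(te;E)}{t}.$$
The contingent cone to $E$ at the origin is $T:=\{e\mid D(e)=0\}$. The point $\bar x$ is a *local proper minimizer* in the sense of Borwein [4] if $C\cap T=\{0\}$ for some $U$.

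In convex problems one obtains a strictly positive multiplier by averaging multipliers found for separate directions. This is unavailable here because $\Lambda$ need not be convex. We combine the directions instead, in the spirit of Henig's dilating cones [10].

**Theorem 5.3 (strictly positive multipliers).** *Let $X,Y$ be Asplund, let $G$ be locally closed, and let $\Theta=-C$ for a separable closed convex cone $C$. Then there is $y^*\in\Lambda$ such that*
$$\langle y^*,e\rangle>0\quad\text{for all }e\in C\setminus T.$$
*In particular, every local proper minimizer has a multiplier that is positive on $C\setminus\{0\}$. If $X$ and $Y$ are WCG, the multiplier can be chosen linear.*

**Proof.** If $C\subset T$, take $y^*=0$. Otherwise, note that $D$ is positively homogeneous and $1$-Lipschitzian. Since $E-C\subset E$, it is also monotone:
$$D(e+c)\ge D(e)\quad\text{for all }e\in Y,\ c\in C.\tag{5.2}$$
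By separability, $C\setminus T$ is covered by countably many convex sets
$$P_n:=C\cap(e_n+\delta_n\mathbb B),\qquad e_n\in C\setminus T,\quad\delta_n:=D(e_n)/2,\quad n\ge1.$$
On $P_n$ we have $D\ge\delta_n$. Consider the separable convex set
$$P:=\operatorname{co}\bigcup_{n\ge1}\frac{2^n}{\delta_n}P_n.$$
Each $p\in P$ is a finite sum $\sum_n\lambda_n2^n\delta_n^{-1}p_n$ with $p_n\in P_n$, $\lambda_n\ge0$, and $\sum_n\lambda_n=1$. Some coefficient satisfies $\lambda_n>2^{-n}$. For this $n$, (5.2) gives
$$D(p)\ge\lambda_n2^n\delta_n^{-1}D(p_n)>1.$$
Since $E_\rho\subset E$ for small $\rho$, the point $\bar x$ is calm along $P$.

Proposition 2.4 and Theorem 5.1 now provide $y^*\in\Lambda$ with $\inf_Py^*>0$. This functional is positive on every $P_n$, and hence on $C\setminus T$. In WCG spaces, use (4.2) and Proposition 3.5(iii) instead. △

The cone in Theorem 5.3 needs neither interior points nor a bounded base, and $f$ needs no normal compactness. The theorem thus covers the positive cones of $\ell^p$ and $L^p[0,1]$ for $1<p<\infty$. Separability cannot be dropped. If $C$ is the positive cone of $\ell^2(\Gamma)$ with $\Gamma$ uncountable, every point is a proper minimizer of $f\equiv0$, but no continuous linear functional is positive on $C\setminus\{0\}$.
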